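# Convergence of the Convex Simplex Method Without the Anti-Cycling Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zangwill proved that the convex simplex method converges under two assumptions: that it cannot cycle from any feasible point, and that either a level set is bounded or the optimal value is $-\infty$. We show that when ties in the ratio test are broken lexicographically, every cluster point is a Kuhn–Tucker point, for every continuously differentiable objective and however degenerate the constraints are. If the objective is convex and its gradient is uniformly continuous on the initial level set, the objective values tend to the infimum, even when it is infinite or unattained. An example shows that uniform continuity cannot simply be omitted. For a strongly convex objective with Lipschitz gradient, the error after $k$ iterations is $O(\exp(-\theta k^{1/p}))$ for some $\theta>0$. Here $p$ is two plus the number of zero components of the solution, and $p=2$ suffices if the multiplier vector is unique. The value $p=2$ cannot be lowered, so the method need not converge linearly, even on a strongly convex quadratic.

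## Background

The convex simplex method (CSM) of Zangwill [16] treats the problem

$$\text{(P)}\qquad \min f(x)\quad\text{subject to}\quad Ax=b,\quad x\ge 0$$

by changing one nonbasic variable at a time in an ordinary simplex tableau. His main result [16, Theorem 3] says that, for convex $f$, all cluster points are optimal, and that the optimal value is $-\infty$ if there is no cluster point. It rests on two assumptions.

*Assumption A* requires that the initial level set be bounded or the optimal value be $-\infty$. The *anti-cycling assumption* (ACA) requires that the method never return to the same point and tableau, from whatever feasible point and tableau it is started. Zangwill invokes the ACA at a cluster point, which the method may never visit, along pivots inherited from nearby iterates. His proof therefore does not show that an anti-cycling rule is enough, and he mentions a perturbation procedure, then under development, for removing the assumption.

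The textbook convergence theorem [1, §10.7] assumes instead that all basic feasible solutions are nondegenerate, and it rebuilds the basis from the largest components at each iteration. Convergent reduced gradient methods, with other directions or other pivoting procedures, were given by Mokhtar-Kharroubi [12] and by Yue and Han [15]. Luo and Tseng [11] and Tseng and Yun [14] obtain linear rates without nondegeneracy, for methods that solve an auxiliary constrained problem at each iteration. We know of no convergence theorem or global rate for the original CSM that allows degeneracy and dispenses with the ACA.

This paper supplies both. Theorem 1 removes the ACA. It also removes Assumption A when the gradient is uniformly continuous on the level set or the line search gives sufficient decrease. Theorem 2 gives an explicit $O(1/k)$ bound for convex objectives with Lipschitz gradient, when a solution exists and the iterates are bounded. Theorem 3 gives the rates for strongly convex objectives stated in the abstract. Two examples mark the limits of these results.

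Several ideas are borrowed. The lexicographic rule is that of Dantzig, Orden and Wolfe [2]. Counting the steps that are cut short by a bound was used by Lin [9] for support vector machines, by Lacoste-Julien and Jaggi [8] for the pairwise Frank–Wolfe method, and by Karimireddy et al. [6] for bound constraints. Ramesh et al. [13, §3.1] raise the possibility of such a count for greedy updates under one equality constraint. Our Lemma 2 is closest to the count in [8]. Lemma 4 replaces a cost vector by a short one having the same signs on a finite set of directions, in the spirit of Frank and Tardos [3]. The induction in Lemma 5 is modelled on the analysis of unrestricted products of projections by Güntürk and Thao [4].

## Overview of the Argument

A step of the CSM is *blocked* if it ends at the boundary of the feasible segment, and *free* otherwise. Blocked steps never create a positive nonbasic variable. Unless the method actually cycles, only boundedly many of them can therefore occur in succession. Near a nonoptimal point a free step lowers $f$ by a definite amount. Together these facts exclude jamming.

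Unbounded level sets are handled through Zangwill's selection rule, which weights a positive relative cost by the value of its variable. The resulting score bounds $f(x)-f(u)$ up to a factor that depends on $u$ but not on $x$. If the objective values stayed away from the infimum, the hypotheses of Theorem 1 would allow the nonbasic variables only a finite total increase, and the iterates could not escape to infinity.

The same weighting slows the method near a solution. A variable that tends to zero together with its relative cost has a score of second order, so it must wait while the other variables are optimized very accurately. Halving an error $\varepsilon$ can then take about $\log(1/\varepsilon)$ iterations. The main work in Theorem 3 is to bound this delay when pivoting may continue forever.

## Mathematical Statement of the Algorithm

Let $A$ be $m\times n$ of rank $m<n$, and let the feasible set $X$ be nonempty. Throughout, $f$ is continuously differentiable on an open set containing $X$, and $f^*=\inf_X f$. Convexity is assumed only where stated. Unmarked norms are Euclidean.

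A basis $B$ is a set of $m$ indices for which $A_B$ is nonsingular. For $j\notin B$, let $d(j,B)$ be the solution of $Ad=0$ with $d_j=1$ and all other nonbasic components zero. Its basic components are the negatives of the entries in column $j$ of the tableau. Put

$$\kappa=\max_{B,\ j\notin B}\|d(j,B)\|,\qquad Q=(n-m+1)\binom nm .$$

The relative costs at $x\in X$ are $c_j=\nabla f(x)\cdot d(j,B)$ for $j\notin B$, and $c_j=0$ for $j\in B$. Equivalently, $c=\nabla f(x)-A^Ty$, with $y$ chosen to make $c_B=0$. Hence

$$\nabla f(x)\cdot w=c\cdot w\qquad\text{whenever } Aw=0. \tag{1}$$

Zangwill's selection rule maximizes the score

$$\sigma(x,B)=\max_j\ \max\{-c_j,\ c_jx_j\}\ \ge 0. \tag{2}$$

**Lemma 1.** *If $\sigma(x,B)=0$, then $x$ is a Kuhn–Tucker point. If $f$ is convex, then for all $x,u\in X$,*

$$f(x)-f(u)\le c\cdot(x-u)\le (n+\|u\|_1)\,\sigma(x,B). \tag{3}$$

*Proof.* If $\sigma=0$, then $c\ge0$ and $c_jx_j=0$ for all $j$. These are the Kuhn–Tucker conditions. The first inequality in (3) follows from convexity and (1). The second follows from $c_jx_j\le\sigma$ and $-c_ju_j\le\sigma u_j$. Q.E.D.

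### The Algorithmic Procedure

*Initialization.* Take a basic feasible solution $x^1$ with basis $B^1$.

*Iteration $k$.*

**Step 1.** Compute the relative costs $c^k$ and the score $\sigma_k=\sigma(x^k,B^k)$. Stop if $\sigma_k=0$.

**Step 2.** Select an index $s$ attaining the maximum in (2). If $c^k_s<0$, *increase* $x_s$ by taking $d^k=d(s,B^k)$. Otherwise *decrease* it by taking $d^k=-d(s,B^k)$. Put $\gamma_k=|c_s^k|$, so that

$$\gamma_k=\sigma_k\ \text{ for an increase},\qquad \gamma_k=\sigma_k/x_s^k\ \text{ for a decrease}. \tag{4}$$

**Step 3.** Let $\varphi(t)=f(x^k+td^k)$ and $\bar t_k=\sup\{t: x^k+td^k\ge0\}$. Note that $\varphi'(0)=-\gamma_k$. Choose a finite $t_k\in[0,\bar t_k]$ such that

$$\varphi(t_k)\le\varphi(t)\quad\text{for }0\le t\le t_k, \tag{5}$$

$$t_k=\bar t_k\quad\text{or}\quad \varphi'(t_k)\ge-\gamma_k/2. \tag{6}$$

Stop if there is no such $t_k$. Otherwise set $x^{k+1}=x^k+t_kd^k$.

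- If $t_k<\bar t_k$, the step is *free* and the basis is kept.
- If $t_k=\bar t_k$, the step is *blocked*. Pivot $s$ into the basis in place of a basic index $r$ with $d^k_r<0$ and $x_r^{k+1}=0$. If there is no such $r$, then $x_s$ has fallen to zero and the basis is kept.

An exact line search satisfies (5) and (6). Every infinite run of Zangwill's method is thus a run of this procedure. The extra latitude is needed because, without Assumption A, $f$ may be bounded below on a ray and have no minimizer there.

Both stopping rules are correct. For Step 1 this is Lemma 1. In Step 3 one may always take the first $t$ with $\varphi'(t)=-\gamma_k/2$, or $\bar t_k$ if that comes first. If neither is finite, then $\varphi(t)\le\varphi(0)-\gamma_kt/2$ for all $t\ge0$, and $f^*=-\infty$. We therefore consider only infinite runs.

Write

$$S=\{x\in X: f(x)\le f(x^1)\},\qquad \delta_k=f(x^k)-f(x^{k+1}).$$

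By (5), $\delta_k>0$ whenever $t_k>0$. By (6), $t_k=0$ only if $\bar t_k=0$. Since a variable leaves the basis only at the value zero, the procedure also has the following two properties.

**(N1)** A free step changes no nonbasic variable except $x_s$. A blocked step deletes $x_s$ from the list of positive nonbasic variables, if it is there, and leaves the rest of that list and its values unchanged.

**(N2)** If $x_j$ is selected in a blocked step $k$ and is selected again in step $l>k$, then $x_j^q=0$ for some $q$ with $k<q\le l$.

A run *cycles* if some pair $(x^k,B^k)$ is repeated. It *stalls* if $x^k$ is constant from some $k$ on. A run that stalls must cycle.

Ties may be broken arbitrarily. One permissible choice is the following.

*Lexicographic rule.* Let $B_0$ be the basis that was in force when the current point was first reached. If $\bar t_k=0$, consider the $i\in B^k$ with $x_i^k=0$ and $d_i^k<0$. Remove from the basis the one whose row of $A_{B^k}^{-1}A_{B_0}$, divided by $|d_i^k|$, is lexicographically least.

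## Convergence Proof

**Theorem 1.** *Under the lexicographic rule no run cycles or stalls. Every infinite run that does not stall, however its ties are broken, has the following properties.*

*(a) Every cluster point is a Kuhn–Tucker point, and hence is optimal if $f$ is convex or pseudo-convex.*

*(b) If $f$ is convex, then $f(x^k)\to f^*$, provided that at least one of these conditions holds:*

- *(i) $\nabla f$ is uniformly continuous on $S$;*
- *(ii) for some $\alpha>0$, every free increase satisfies $\delta_k\ge\alpha\gamma_kt_k$.*

The ACA excludes stalling, so part (a) implies Zangwill's theorem. Condition (i) holds automatically if $S$ is bounded. Under (i) or (ii), the only way for the method to fail on a convex problem is to remain forever at one nonoptimal point.

*Proof.* The first assertion is Lemma 3 below. In a run that does not stall, a pair $(x^k,B^k)$ can recur only within a finite stretch of steps of length zero. Deleting the loops leaves a valid run with the same steps of positive length. We may thus assume that the run does not cycle. By Lemma 2 below, it then never takes $Q$ blocked steps in succession.

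(a) Let $x^\infty$ be a cluster point. Then $f(x^k)\downarrow f(x^\infty)$, so $\delta_k\to0$. Suppose that $x^\infty$ is not a Kuhn–Tucker point. By Lemma 1, $\sigma(x^\infty,B)>0$ for each of the finitely many bases $B$. By continuity and (4), there are $\gamma,\rho>0$ such that $\gamma_k\ge\gamma$ whenever $\|x^k-x^\infty\|\le\rho$. Shrink $\rho$ so that $\|\nabla f(x)-\nabla f(z)\|<\gamma/(2\kappa)$ for all feasible $x,z$ within $(1+\kappa)\rho$ of $x^\infty$.

If $\|x^k-x^\infty\|\le\rho$, then $\varphi'(t)<-\gamma_k/2$ for $0\le t\le\min\{\rho,\bar t_k\}$. Conditions (5) and (6) then give

$$\delta_k\ge\tfrac12\gamma\min\{t_k,\rho\},\qquad\text{and step } k \text{ is blocked if } t_k\le\rho. \tag{7}$$

Choose $k$ with $\|x^k-x^\infty\|\le\rho/2$ and with $\delta_l\le\gamma\rho/(4\kappa Q)$ for all $l\ge k$. By (7), any step $l\ge k$ that starts within $\rho$ of $x^\infty$ is blocked and moves the point by at most $\rho/(2Q)$. By induction, steps $k,\dots,k+Q-1$ are all blocked. This contradicts Lemma 2.

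(b) Suppose that $\ell=\lim f(x^k)>f(u)$ for some $u\in X$. By (3) and (4), every increase has

$$\gamma_k=\sigma_k\ge\gamma:=\frac{\ell-f(u)}{n+\|u\|_1}>0 .$$

Also $\sum\delta_k<\infty$. We claim that the sum of $t_k$ over the free increases is finite.

Under (ii) this is immediate. Under (i), choose $\rho>0$ so that $\nabla f$ varies by less than $\gamma/(2\kappa)$ between points of $S$ at distance at most $\kappa\rho$. The segment from $x^k$ to $x^{k+1}$ lies in the convex set $S$, so (7) holds for every increase. Each free increase therefore has $\delta_k\ge\gamma\rho/2$, and there are only finitely many of them.

By (N1), the sum of the nonbasic variables grows only at a free increase, and then by $t_k$. The nonbasic variables are thus bounded. For each basis, $x$ is an affine function of them, so $\{x^k\}$ is bounded. By (a) it has an optimal cluster point. The value of $f$ there is $\ell>f(u)$, a contradiction. Q.E.D.

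**Lemma 2.** *In a run that does not cycle, at least one of any $Q$ consecutive steps is free.*

*Proof.* By (N1), during consecutive blocked steps the list of positive nonbasic variables, with their values, can change only by losing a member. It therefore takes at most $n-m+1$ forms. The list and the basis determine $x$. Hence at most $Q$ distinct pairs $(x,B)$ occur, whereas $Q$ steps involve $Q+1$ pairs. Q.E.D.

**Lemma 3.** *A run that uses the lexicographic rule does not cycle.*

*Proof.* Steps of positive length lower $f$, so it suffices to consider a stretch during which $x$ is fixed. For a basis $B$, let $V$ be the $n\times m$ matrix that satisfies $AV=A_{B_0}$ and has zero nonbasic rows. Its basic rows are those of $A_B^{-1}A_{B_0}$, and they are linearly independent.

We show inductively that the row $V_i$ is lexicographically positive whenever $i\in B$ and $x_i=0$. This holds for $B_0$, whose basic rows are unit vectors. At a step of length zero with direction $d$, the leaving index $r$ is unique by independence. The row $v=V_r/|d_r|$ is lexicographically positive, and the matrix for the new basis is $V+dv$.

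For $i\in B\setminus\{r\}$ with $x_i=0$, the row $V_i+d_iv$ is lexicographically positive by the choice of $r$. If $x_s=0$, the step is an increase and the new row $s$ is $v$. This completes the induction.

Each such step adds $-\gamma_kv$ to the row vector $\nabla f(x)^TV$, which therefore decreases lexicographically. That vector is determined by the basis, so no basis recurs. Q.E.D.

## Rate of Convergence

In this section $f$ is convex, $\nabla f$ is Lipschitz on $S$ with constant $L>0$, and an optimal point $x^*$ exists. The run is infinite and does not cycle, as is guaranteed by the lexicographic rule. Put $e_k=f(x^k)-f^*$. By Lemma 2, $e_k>0$ for all $k$.

On $[0,t_k]$ we have $\varphi'(t)\le-\gamma_k+L\kappa^2t$. Hence, by (5) and (6), every free step satisfies

$$t_k\ge\frac{\gamma_k}{2L\kappa^2},\qquad \delta_k\ge\frac{\gamma_k^2}{4L\kappa^2}. \tag{8}$$

**Theorem 2.** *Under the assumptions of this section, let $N=n+\|x^*\|_1$, and suppose that $R\ge1$ bounds the nonbasic variables throughout the run. Then for $k>Q$,*

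$$e_k\le\frac{4L\kappa^2R^2N^2}{\lfloor (k-1)/Q\rfloor}.$$

*Such an $R$ exists if $S$ is bounded. Under condition (ii) of Theorem 1 one may take $R=(1+1/\alpha)N$, even if $S$ is unbounded.*

*Proof.* By (3) and (4), $\gamma_k\ge e_k/(RN)$. Let $\Gamma=4L\kappa^2R^2N^2$. By (8), a free step gives $e_k-e_{k+1}\ge e_k^2/\Gamma$, so it raises $1/e_k$ by at least $1/\Gamma$. The bound now follows from Lemma 2.

At an increase, $c_s^kx_s^k=-\sigma_kx_s^k$. Keeping this term in the proof of (3) gives $0\le e_k\le(N-x_s^k)\sigma_k$, so $x_s^k\le N$. Under (ii), a free increase also has $t_k\le e_k/(\alpha\sigma_k)\le N/\alpha$. The nonbasic variables start at zero, so (N1) gives the stated $R$. Q.E.D.

Now suppose in addition that $f$ is strongly convex on $S$. That is, for some $\mu>0$,

$$f(z)\ge f(x)+\nabla f(x)\cdot(z-x)+\tfrac\mu2\|z-x\|^2\qquad(x,z\in S).$$

Then $S$ is bounded and $x^*$ is unique. Let $Z=\{j:x_j^*=0\}$. A *multiplier* is a vector $y$ for which $c^*=\nabla f(x^*)-A^Ty$ is nonnegative and vanishes outside $Z$.

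**Theorem 3.** *Let $f$ be convex, and strongly convex with Lipschitz gradient on $S$. For every infinite run that does not cycle there are $C,\theta>0$ such that*

$$e_k\le C\exp(-\theta k^{1/p})\qquad\text{for all }k,$$

*where*

- *(a) $p=|Z|+2$ in general;*
- *(b) $p=2$ if the multiplier is unique;*
- *(c) $p=1$ if the multiplier is unique and $c_j^*>0$ for all $j\in Z$.*

Example 1 shows that (b) cannot be improved. Part (c) agrees with the classical view of the CSM as coordinate descent in the nonbasic variables [10].

*Proof.* Write $a\lesssim b$ if $a\le Cb$ for a constant $C$ that is independent of the iterations and phases under discussion. Put $\lambda_k=\|x^{k+1}-x^k\|$.

Condition (5) implies $\nabla f(x^{k+1})\cdot(x^{k+1}-x^k)\le0$. Strong convexity and (3) therefore give

$$\|x^k-x^*\|^2\lesssim e_k\lesssim\sigma_k,\qquad \lambda_k^2\lesssim\delta_k. \tag{9}$$

By Theorem 1, $x^k\to x^*$. We may discard finitely many iterations. So assume that $e_k\le1/2$ and that $x_j^k$ is bounded away from zero for $j\notin Z$. Then (2) gives

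$$c_j^k\ge-\sigma_k\ \text{ for all } j,\qquad |c_j^k|\lesssim\sigma_k\ \text{ for } j\notin Z. \tag{10}$$

Since $S$ is bounded, (4), (8) and (9) give

$$\lambda_k\gtrsim\gamma_k\gtrsim\sigma_k\gtrsim e_k\qquad\text{at every free step}. \tag{11}$$

For $i\ge1$ let $\varepsilon=2^{-i}$, and let *phase $i$* consist of the steps $k$ with $\varepsilon/2<e_k\le\varepsilon$. The sum of $\delta_k$ over the phase is at most $\varepsilon$. It suffices to show that phase $i$ has $O(i^{p-1})$ steps, since then $k\lesssim i^p$ for every $k$ in it.

Call a step *special* if it selects a variable in $Z$ for decrease. A special step in phase $i$ has $x_s^k\lesssim\sqrt\varepsilon$, and so $\gamma_k=\sigma_k/x_s^k\gtrsim\sqrt\varepsilon$. By (8),

$$\delta_k\gtrsim\varepsilon\qquad\text{at every free special step of phase } i. \tag{12}$$

(a) By (12), a phase contains $O(1)$ free special steps. They divide it into $O(1)$ intervals. By Lemma 5 below, each interval has $O(i^{|Z|+1})$ steps.

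(b) and (c). We have $\sigma_k\to0$ along the free steps, by (9) and (11). The same holds along the special steps, because $c^k$ is bounded and $x_s^k\to0$. Suppose that a basis occurs at infinitely many free or special steps. By (10), the relative cost vector of $x^*$ for that basis is nonnegative and vanishes outside $Z$. By uniqueness of the multiplier it equals $c^*$. After discarding finitely many iterations, we thus have

$$\|c^k-c^*\|\lesssim\sqrt{e_k}\qquad\text{at all free or special steps}. \tag{13}$$

Let $c_j^*>0$. Since $\gamma_k\to0$ along the free steps, (13) shows that only finitely many free steps select $x_j$. After the last of them, a special step selecting $x_j$ is blocked. By (N1), it removes $x_j$ permanently from the list of positive nonbasic variables. Discarding finitely many more iterations, we may assume that every special step has $c_s^*=0$.

In case (c) no special steps remain. Lemma 6 below, with $l\to\infty$, gives $e_k\lesssim\sigma_k^2$. By (9) and (11), $e_k\lesssim\delta_k$ at every free step. With Lemma 2 this proves (c).

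In case (b), (13) shows that a special step in phase $i$ has $\gamma_k\lesssim\sqrt\varepsilon$. Hence

$$x_s^k=\sigma_k/\gamma_k\gtrsim\sqrt\varepsilon .$$

Take $n+1$ successive special steps in the phase, and let $\Delta$ be the total decrease of $f$ from the first through the last. We claim that $\Delta\gtrsim\varepsilon$.

If one of them is free, this is (12). Otherwise some variable is selected in two of them, both blocked. By (N2), that variable rises from zero to a value $\gtrsim\sqrt\varepsilon$. The part of the run in which it does so consists of at most $n+1$ special steps and at most $n$ intervals without special steps. By (9) and Lemma 6, each of these pieces moves the point by $O(\sqrt\Delta)$. This proves the claim, so a phase contains $O(1)$ special steps.

It remains to bound an interval $\{k,\dots,l-1\}$ of the phase that has no special step. Let $k_1<\dots<k_\nu$ be its free steps, and put $U_a=e_{k_a}-e_l$. By Lemma 6, (9) and (11),

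$$U_a\lesssim\sigma_{k_a}^2\lesssim\delta_{k_a}\le U_a-U_{a+1}\qquad(a<\nu).$$

Thus $U_a$ decreases geometrically. Since $U_1\le\varepsilon$ and $U_\nu\ge\delta_{k_\nu}\gtrsim\varepsilon^2$, we get $\nu\lesssim i$. By Lemma 2 the interval has $O(i)$ steps. Q.E.D.

The remaining lemmas use the notation of this proof and the estimates (9)–(11). They do not require a unique multiplier. For an interval of steps $W=\{k,\dots,l-1\}$, its *diameter* is that of $\{x^k,\dots,x^l\}$. We write $J(W)$ for the set of $j\in Z$ that are selected in some blocked step of $W$.

**Lemma 4.** *Let $W=\{k,\dots,l-1\}$ contain no free special step. Put*

$$D=\max_{k\le q\le l}\|x^q-x^k\|,\qquad \eta=\max_{j\in J(W)}x_j^k,$$

*with $\eta=0$ if $J(W)$ is empty. Then $D\lesssim\sigma_k+\eta$ and $\sum_{q\in W}\lambda_q^2\lesssim D^2$.*

*Proof.* Assume $D>0$. Let $g=\nabla f(x^k)$ and $\Lambda=L\kappa D$, and let $\mathcal D$ be the finite set of all directions $\pm d(j,B)$. Consider the following system in an unknown vector $h$, with $d$ ranging over $\mathcal D$:

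$$h\cdot d=g\cdot d\ \text{ if } |g\cdot d|\le\Lambda,\qquad h\cdot d\ge\Lambda\ \text{ if } g\cdot d>\Lambda. \tag{14}$$

It is solved by $h=g$, and its right-hand sides are at most $\Lambda$ in absolute value.

By Hoffman's theorem [5], each matrix $G$ has a constant $H$ such that every solvable system $Gh\le v$ has a solution with $\|h\|\le H\|v\|$. Only finitely many matrices can arise from (14). Hence (14) has a solution with $\|h\|\lesssim D$. Since $\mathcal D=-\mathcal D$, this solution also satisfies $h\cdot d\le-\Lambda$ whenever $g\cdot d<-\Lambda$.

Let $\tilde f(x)=f(x)+(h-g)\cdot x$. This function is strongly convex on $S$ with the same $\mu$, and $\nabla\tilde f(x^k)=h$. Consider a step $q\in W$ with $t_q>0$, and put $d=d^q$. Then

$$\nabla f(x^{q+1})\cdot d\le0,\qquad |(\nabla f(x^{q+1})-g)\cdot d|\le\Lambda ,$$

so $g\cdot d\le\Lambda$. If $|g\cdot d|\le\Lambda$, then $f$ and $\tilde f$ have the same derivative along $d$. If $g\cdot d<-\Lambda$, then $\nabla\tilde f(x^{q+1})\cdot d\le\Lambda+h\cdot d\le0$. In both cases $\nabla\tilde f(x^{q+1})\cdot d\le0$. Consequently

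$$\tilde f(x^q)-\tilde f(x^{q+1})\ge\tfrac\mu2\lambda_q^2\qquad(q\in W). \tag{15}$$

Summing gives $\frac\mu2\sum_W\lambda_q^2\le\tilde f(x^k)-\tilde f(x^l)\le\|h\|D\lesssim D^2$, which is the second assertion.

For the first, choose $q$ so that $w=x^q-x^k$ has norm $D$. For $j\notin B^k$ put $\tilde c_j=h\cdot d(j,B^k)$. By (14) and the bound on $h$, the number $\tilde c_j$ has the sign of $c_j^k$, and $|\tilde c_j|\lesssim\min\{|c_j^k|,D\}$. By (15), $\tilde f(x^q)\le\tilde f(x^k)$. Strong convexity then gives

$$\tfrac\mu2D^2\le-h\cdot w=\sum_{j\notin B^k}(-\tilde c_jw_j).$$

The terms of this sum are of three kinds.

- If $j\notin Z$ or $c_j^k<0$, the term is $O(\sigma_kD)$ by (10).
- If $j\in Z\setminus J(W)$ and $c_j^k\ge0$, then $x_j$ stays nonbasic and changes only through free increases. So $w_j\ge0$, and the term is nonpositive.
- If $j\in J(W)$ and $c_j^k\ge0$, then $w_j\ge-x_j^k\ge-\eta$, and the term is at most a constant times $D\eta$.

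Hence $D^2\lesssim(\sigma_k+\eta)D$. Q.E.D.

**Lemma 5.** *Let $W$ be a nonempty interval in phase $i$ with no free special step, and let $r=|J(W)|$. Then $W$ has diameter $O(\max_{q\in W}\lambda_q)$ and contains $O(i^{r+1})$ steps.*

*Proof.* We use induction on $r$. Put $J=J(W)$, and cut $W$ from the left into blocks. A block has three consecutive parts:

1. a shortest interval in which every member of $J$ is selected in a blocked step;
2. a second such interval;
3. the subsequent steps, up to and including the next free step.

If $r=0$, the first two parts are empty. The last block may be incomplete.

In each of the first two parts, once its last step is removed, fewer than $r$ members of $Z$ are selected in blocked steps. The third part has at most $Q$ steps. By the induction hypothesis, which is not needed when $r=0$, every block has $O(i^r)$ steps and has diameter at most a constant times the length of its longest step.

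Consider a complete block whose longest step has length $M$, and let $k$ be its last step. That step is free, so $\sigma_k\lesssim M$ by (11). By (N2), each $x_j$ with $j\in J$ is zero at some point of the block. The diameter bound therefore gives $x_j^k\lesssim M$. Apply Lemma 4 to the part of $W$ that begins with step $k$. It shows that

$$\text{this part has diameter } O(M),\text{ and its squared step lengths sum to } O(M^2). \tag{16}$$

If there is no complete block, both assertions are already proved. Otherwise, (16) for the first block gives the bound on the diameter of $W$.

For the count, let $M_1,\dots,M_\nu$ be the longest step lengths in the complete blocks, and put $U_a=M_a^2+\dots+M_\nu^2$. By (16),

$$U_{a+1}\lesssim M_a^2=U_a-U_{a+1}\qquad(a<\nu),$$

so $U_a$ decreases geometrically. By (9), $U_1\lesssim\varepsilon$. By (11), $U_\nu\gtrsim\varepsilon^2$. Thus $\nu\lesssim i$, and $W$ has $O(i^{r+1})$ steps. Q.E.D.

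**Lemma 6.** *If none of the steps $k,\dots,l-1$ is special, then*

$$\|x^l-x^k\|^2\lesssim e_k-e_l\lesssim\sigma_k^2 .$$

*Proof.* By (10) there is a constant multiple $\Lambda_0$ of $\sigma_k$ such that $c_j^k\ge-\Lambda_0$ for all $j$, and $|c_j^k|\le\Lambda_0$ for $j\notin Z$. Let $K=1+\sqrt n\,\kappa(1+2L/\mu)$. One of the $n+1$ intervals $(K^a\Lambda_0,K^{a+1}\Lambda_0]$, $0\le a\le n$, contains no component of $c^k$. Call its left endpoint $\Lambda$, so that $\Lambda\lesssim\sigma_k$.

Let $F=\{j:c_j^k>K\Lambda\}$. The members of $F$ are nonbasic and lie in $Z$, and $|c_j^k|\le\Lambda$ for $j\notin F$. We show by induction that none of the steps $k,\dots,l-1$ selects a member of $F$.

Let $k\le q\le l$, and suppose that steps $k,\dots,q-1$ select no member of $F$. Then $F$ is still nonbasic, and $w=x^q-x^k$ vanishes on $F$. By (1) and strong convexity,

$$0\ge e_q-e_k\ge-\sqrt n\,\Lambda\|w\|+\tfrac\mu2\|w\|^2 .$$

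Therefore

$$\|x^q-x^k\|\le 2\sqrt n\,\Lambda/\mu,\qquad e_k-e_q\le n\Lambda^2/(2\mu). \tag{17}$$

For $j\in F$, the direction $d=d(j,B^q)$ equals one at $j$ and zero on the rest of $F$. Using (1) again,

$$c_j^q\ge c^k\cdot d-L\kappa\|w\|>K\Lambda-\sqrt n\,\kappa\Lambda-2\sqrt n\,L\kappa\Lambda/\mu>0 .$$

So step $q$ cannot select $x_j$ for increase. If $q<l$, it cannot select $x_j$ for decrease either, because it is not special. This completes the induction. Now (17) with $q=l$ gives $e_k-e_l\lesssim\sigma_k^2$ and $\|x^l-x^k\|\lesssim\sigma_k$.

Finally, let $q$ be the first free step among $k,\dots,l-1$, or let $q=l$ if there is none. Lemma 2 and (9) give $\|x^q-x^k\|^2\lesssim e_k-e_q$. If $q<l$, apply the distance bound just proved with $q$ in place of $k$. With (9) and (11) it gives $\|x^l-x^q\|^2\lesssim\sigma_q^2\lesssim\delta_q$. The triangle inequality completes the proof. Q.E.D.

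## Some Remarks

a) Zangwill [16, Remark a)] also considers the unweighted rule of the upper-bounded simplex method, and rejects it chiefly because his convergence proof fails for it. Let this rule select the largest of the numbers $-c_j$ (all $j$) and $c_j$ (those $j$ with $x_j>0$). It too is convergent. Lemmas 2 and 3 are unchanged, and the proof of Theorem 1(a) needs only the inequality $\gamma_k\ge\sigma_k/\max\{1,\|x^k\|\}$, which still holds.

The unweighted rule even has a linear rate. Let $f$ be convex with $L$-Lipschitz gradient on $S$. Suppose that the optimal set $X^*$ is nonempty and that $f(x)-f^*\ge\frac\mu2\operatorname{dist}(x,X^*)^2$ on $S$. Let $u\in X^*$ be nearest to $x^k$. For each $j$, either $|c_j^k|\le\gamma_k$, or $c_j^k>0$ and $x_j^k=0$. Hence

$$e_k\le c^k\cdot(x^k-u)\le\gamma_k\|x^k-u\|_1\le\gamma_k\sqrt{2ne_k/\mu}.$$

By (8) and Lemma 2, a run that does not cycle satisfies

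$$e_k\le e_1\Big(1-\frac{\mu}{8nL\kappa^2}\Big)^{\lfloor (k-1)/Q\rfloor}.$$

No nondegeneracy is required. The loss of linear convergence in Example 1 is thus caused by the weights. We do not claim Theorem 1(b) for the unweighted rule when $S$ is unbounded.

b) Condition (ii) of Theorem 1 can always be enforced. Taking the first $t$ with $\varphi'(t)=-\gamma_k/2$, or $\bar t_k$ if that comes first, gives $\alpha=1/2$. With this line search and the lexicographic rule, every infinite run has $f(x^k)\to f^*$, for every continuously differentiable convex $f$.

If $f$ is a convex polynomial of degree $q$, then (ii) holds for every admissible step, including exact line search. Indeed, $0\le\varphi-\varphi(t_k)\le\delta_k$ on $[0,t_k]$. Markov's inequality for polynomials then gives $\gamma_k\le2q^2\delta_k/t_k$.

c) The constant $Q$ in Theorem 2 cannot be replaced by a polynomial in $n$. For linear $f$ the number $L$ may be taken arbitrarily small, and the CSM is the simplex method with Dantzig's rule, which can need exponentially many pivots [7].

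d) We do not know whether $p=2$ suffices in Theorem 3 when the multiplier is not unique. The exponent in part (a) is not claimed to be sharp.

## Two Examples

Both examples use Zangwill's original method, with exact line search and a basic feasible starting point.

**Example 1: the rate in Theorem 3(b) is attained.** Write $y=(1-x_1,\,1-x_2,\,x_3)$, and minimize

$$f=y_1^2+y_2^2+2y_3^2-y_1y_2-y_1y_3-y_2y_3$$

subject to $x_1+x_2+x_3+x_4=4$ and $x\ge0$. This quadratic is strongly convex on $X$, and $f\ge y_3^2$. The solution is $x^*=(1,1,0,2)$, with $f^*=0$ and the unique multiplier $0$. Start from $(0,0,0,4)$. We show that, however ties are broken,

$$e_k\ge4^{-2-\sqrt{5k}}\qquad\text{for all }k. \tag{18}$$

Let $r=\nabla_yf$ and $u=r_1+r_2$. Then

$$6y_1=7r_1+5r_2+3r_3,\qquad 6y_2=5r_1+7r_2+3r_3,\qquad 2y_3=u+r_3. \tag{19}$$

While $x_4$ is basic, the relative costs of $x_1,x_2,x_3$ are $-r_1,-r_2,r_3$. Initially $r=(1,1,-2)$. The first step therefore raises $x_3$ to $1/2$ and gives $r=(\frac12,\frac12,0)$.

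Minimizing over $x_1$ sets $r_1$ to zero and adds half its old value to each of $r_2$ and $r_3$. Minimizing over $x_2$ is symmetric. Minimizing over $x_3$ lowers $y_3$ by $r_3/4$, sets $r_3$ to zero, and adds a quarter of its old value to each of $r_1$ and $r_2$. So $r$ remains nonnegative and nonzero. By (19), $0\le x_1,x_2<1$ and $0<x_3\le\frac12$ from then on. The run is thus infinite and all its steps are free. The three competing scores are $r_1$, $r_2$ and $r_3y_3$.

A decrease of $x_3$ requires $u\le2r_3y_3$. With (19) and $y_3\le\frac12$, this gives

$$y_3\le r_3\le2y_3,\qquad u\le(2y_3)^2 .$$

Each decrease therefore multiplies $y_3$ by a factor between $1/2$ and $3/4$.

Just after the $j$th decrease, $u=2y_3\le(3/4)^j$. A step on $x_1$ or $x_2$ leaves $y_3$ fixed and at most halves $u$. At least $j\log_2(4/3)\ge0.4j$ such steps must therefore precede the next decrease.

If $k\ge2$ and $x^k$ is preceded by $i$ decreases, it follows that $k\ge i(i-1)/5$. Hence $i\le1+\sqrt{5k}$. Since $e_k\ge y_3^2\ge4^{-i-1}$, and $e_1=1$, we obtain (18).

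**Example 2: Theorem 1(b) fails if both (i) and (ii) are dropped.** We construct a convex $C^\infty$ function with minimum $-1$, and a run without degenerate steps along which $f(x^k)\downarrow0$. The run uses the freedom, which Zangwill allows, to choose any minimizer on a line.

The constraints are $x_5=1$ and $x\ge0$. The relative costs of $x_1,\dots,x_4$ are then the partial derivatives of $f$. Read the indices $1,\dots,4$ cyclically and put $z_j=x_j-1$. Let $\ell_1,\dots,\ell_{13}$ be the constant $-1$ and the affine functions

$$I_j=-z_j,\qquad G_j=2z_j-z_{j+1}-5z_{j-1},\qquad E_j=100(5-j)(1-2x_j)\qquad(j=1,\dots,4).$$

Let $\xi$ be a random vector with an even $C^\infty$ density supported in $[-1,1]^{13}$. Define

$$\Psi(v,\tau)=\mathbb E\max_a(v_a+\tau\xi_a),\qquad \tau(x)=e^{-(x_1+\dots+x_4)},\qquad f(x)=\Psi(\ell(x),\tau(x)).$$

The function $\Psi$ is jointly convex and is even in $\tau$, so it is nondecreasing in $\tau\ge0$. As $\tau(x)$ is convex, $f$ is convex. For $\tau>0$ we have $\Psi(v,\tau)=\tau\Psi(v/\tau,1)$, and $\Psi(\cdot,1)$ is a convolution with a smooth density. So $f$ is $C^\infty$. Moreover,

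$$\max_a\ell_a\le f\le\max_a\ell_a+\tau .$$

Call $\ell_a$ *dominant* at $x$ if it exceeds all the others there by more than $2\tau(x)$. In that case $f=\ell_a$ near $x$. The constant $-1$ is dominant at $(5,5,5,5,1)$, so $\min f=-1$.

For $k\ge4$ put $\eta=10^{2-k}$, and define points $v^k$ and $w^k$ as follows.

| | $z_{k-1}$ | $z_k$ | $z_{k+1}$ | $z_{k+2}$ | positive values among the $\ell_a$ |
|---|---|---|---|---|---|
| $v^k$ | $2^{k-1}$ | $2^k$ | $-10\eta$ | $-\eta$ | $I_{k+1}=10\eta,\ G_{k-1}=5\eta,\ I_{k+2}=\eta$ |
| $w^k$ | $2^{k-1}$ | $2^k$ | $2^{k+1}$ | $-\eta$ | $G_{k-1}=5\eta,\ I_{k+2}=\eta$ |

Substitution shows that all the other $\ell_a$ are negative at these points. At both points, $2\tau\le2e^{-2^k}<4\eta$. Hence $I_{k+1}$ is dominant at $v^k$, and $G_{k-1}$ is dominant at $w^k$.

At $v^k$ the method must increase $x_{k+1}$. The point $w^k$ lies on this ray. It minimizes $f$ there, because its dominant function $G_{k-1}$ does not involve $x_{k+1}$.

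At $w^k$ the positive scores are $2(1+2^{k-1})$, $1$ and $5$, so the method must decrease $x_{k-1}$. The point $v^{k+1}$ lies on this segment. It minimizes $f$ there, because its dominant function $I_{k+2}$ does not involve $x_{k-1}$.

It remains to reach $v^4$ from the basic feasible solution. In the first four coordinates, use the path

$$(0,0,0,0),\quad(0.9,0,0,0),\quad(0.9,0.99,0,0),\quad(0.9,0.99,9,0),\quad(0.9,0.99,9,17)=v^4 .$$

At the $j$th of the first four points, all the functions $I$ and $G$ are at most $22$, and $E_j=100(5-j)$ is dominant. So $x_j$ is selected for increase. The function dominant at the next point does not involve $x_j$, so that point is a minimizer on the ray.

We have obtained a run in which every step is free and $f(v^k)=10^{3-k}\to0>\min f$. If the constant $-1$ is left out of the list $\ell$, the same run is valid and $f^*=-\infty$. Thus Assumption A, even without degeneracy, does not ensure that $f(x^k)\to f^*$.

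## References

1. Bazaraa, M. S., Sherali, H. D. and Shetty, C. M., *Nonlinear Programming: Theory and Algorithms*, 3rd ed., Wiley, 2006.
2. Dantzig, G. B., Orden, A. and Wolfe, P., "The Generalized Simplex Method for Minimizing a Linear Form under Linear Inequality Restraints," *Pacific J. Math.*, Vol. 5, 1955, pp. 183–195.
3. Frank, A. and Tardos, É., "An Application of Simultaneous Diophantine Approximation in Combinatorial Optimization," *Combinatorica*, Vol. 7, 1987, pp. 49–65.
4. Güntürk, C. S. and Thao, N. T., "Unrestricted Iterations of Relaxed Projections in Hilbert Space: Regularity, Absolute Convergence, and Statistics of Displacements," arXiv preprint, 2019.
5. Hoffman, A. J., "On Approximate Solutions of Systems of Linear Inequalities," *J. Res. Nat. Bur. Standards*, Vol. 49, 1952, pp. 263–265.
6. Karimireddy, S. P., Koloskova, A., Stich, S. U. and Jaggi, M., "Efficient Greedy Coordinate Descent for Composite Problems," *Proc. AISTATS*, 2019, pp. 2887–2896.
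7. Klee, V. and Minty, G. J., "How Good Is the Simplex Algorithm?" *Inequalities III*, Academic Press, 1972, pp. 159–175.
8. Lacoste-Julien, S. and Jaggi, M., "On the Global Linear Convergence of Frank-Wolfe Optimization Variants," *Advances in Neural Information Processing Systems*, Vol. 28, 2015.
9. Lin, C.-J., "On the Convergence of the Decomposition Method for Support Vector Machines," *IEEE Trans. Neural Networks*, Vol. 12, 2001, pp. 1288–1298.
10. Luenberger, D. G., *Linear and Nonlinear Programming*, 2nd ed., Addison-Wesley, 1984.
11. Luo, Z.-Q. and Tseng, P., "Error Bound and Reduced-Gradient Projection Algorithms for Convex Minimization over a Polyhedral Set," *SIAM J. Optim.*, Vol. 3, 1993, pp. 43–59.
12. Mokhtar-Kharroubi, H., "Sur quelques méthodes de gradient réduit sous contraintes linéaires," *RAIRO Analyse numérique*, Vol. 13, 1979, pp. 167–180.
13. Ramesh, A. V., Mishkin, A., Schmidt, M., Zhou, Y., Lavington, J. W. and She, J., "Analyzing and Improving Greedy 2-Coordinate Updates for Equality-Constrained Optimization via Steepest Descent in the 1-Norm," arXiv:2307.01169, 2023.
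14. Tseng, P. and Yun, S., "Block-Coordinate Gradient Descent Method for Linearly Constrained Nonsmooth Separable Optimization," *J. Optim. Theory Appl.*, Vol. 140, 2009, pp. 513–535.
15. Yue, M. and Han, J., "A New Reduced Gradient Method," *Scientia Sinica*, Vol. 22, 1979, pp. 1099–1113.
16. Zangwill, W. I., "The Convex Simplex Method," *Management Science*, Vol. 14, 1967, pp. 221–238.
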